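# A SHORT PROOF THAT CROSS-MATCHING HAS A BEST DISTANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two catalogues of the same celestial objects can be matched by solving an assignment problem, once a distance function has been chosen. Khalife [7] stated that, for bounded observations, some choice maximizes the probability of success among symmetric $K$-Lipschitz functions increasing at rate at least $L$. Success means that the true matching has minimum cost, ties included. We prove this in a few lines, from a diagonal extraction and Fatou's lemma, for all $0<L\le K$ and every distribution, bounded or not. The remaining parameters must be excluded: the class is empty if $L>K$ or $K=0$, and the statement can fail if $L=0$. We also give short arguments for two companion results: the optimality of sorting for convex costs on the line, and a lower bound on the probability of success for small Gaussian noise.

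## 1. Introduction

Two telescopes record the same $n$ objects, each with its own errors and in its own order. From the recorded positions $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^d$, one would like to find the permutation $\tau^*$ such that $x_i$ and $y_{\tau^*(i)}$ come from the same object. The probabilistic treatment of this task [1, 2] leads to an assignment problem

$$\min_{\tau\in\mathfrak S_n} S_h(\tau),\qquad S_h(\tau):=\sum_{i=1}^n h(\psi_{i\tau(i)}),\qquad \psi_{ij}:=x_i-y_j, \tag{1}$$

in which the distance function $h$ is left to the designer. Given the distribution of the observations, is one $h$ at least as good as all the others?

The main result of Khalife's notes [7, Proposition 2] is a positive answer within a class of Lipschitz increasing functions. The argument there, the only earlier one we know, combines compactness with the *continuity* of the probability of success in $h$. Nearly all the work goes into continuity. Probabilities are compared with volumes, the problem is reduced to one competing permutation, and the volume of a thin slab is estimated through Hausdorff measures of level sets.

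We keep the compactness step and replace all the rest with one observation: *a wrong matching that is strictly cheaper in the limit is already strictly cheaper before the limit*. This gives upper semicontinuity, which is all that a maximum requires. Obtaining upper semicontinuity of a probability from Fatou's lemma is a standard device in chance-constrained optimization; see [10, Theorem 3.1(d)], and [4], [5, Lemma 6.2] for related statements. Our contribution is to notice that it suffices here. No result of these papers or of [7] is used.

The main proof is in Section 3, which can be read on its own. Sections 2 and 4 treat the one-dimensional and Gaussian results of [7].

## 2. Observations on the line

For $d=1$ and convex costs, a single matching is optimal for every $h$ [7, Proposition 1]. We recall the classical exchange argument for Monge arrays [6].

**Proposition 1.** *Let $h:\mathbb R\to\mathbb R$ be convex, $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$. Then $\mathsf{Id}$ solves Problem 1. It is the only solution if $h$ is strictly convex and both lists are strictly increasing.*

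*Proof.* If $x\le x'$ and $y\le y'$, the numbers $x-y$ and $x'-y'$ lie in $[x-y',x'-y]$ and have the same sum as its endpoints. By convexity,

$$h(x-y)+h(x'-y')\le h(x-y')+h(x'-y).$$

So if $\tau(i)>\tau(i+1)$, exchanging these two values does not increase the cost, and decreases it under the strict assumptions. Finitely many such exchanges lead to $\mathsf{Id}$. □

## 3. Existence of a best distance function

Let $\|\cdot\|$ be the Euclidean norm. The class $\mathcal U_{K,L}$ consists of the functions $h:\mathbb R^d\to[0,\infty)$ that are

- symmetric: $h(-z)=h(z)$;
- $K$-Lipschitz: $|h(z)-h(z')|\le K\|z-z'\|$;
- strictly increasing on each ray from the origin, at rate at least $L$: $h(tu)-h(su)\ge L(t-s)$ for $\|u\|=1$ and $0\le s\le t$.

The meaning of "increasing" for $d>1$ is not spelled out in [7]; Remark 1 covers other readings. The class is empty if $L>K$ or $K=0$, and contains $K\|\cdot\|$ otherwise. As in [7, Eq. (8)], the event of success is

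$$\Omega_h:=\{\psi:\ S_h(\tau^*)\le S_h(\tau)\text{ for all }\tau\in\mathfrak S_n\}. \tag{2}$$

This is a closed subset of $\mathbb R^{n\times n\times d}$.

**Theorem 1.** *Let $0<L\le K$, and let $\psi$ have any distribution $\mathbb P$ on $\mathbb R^{n\times n\times d}$. There is $h^*\in\mathcal U_{K,L}$ such that*

$$\mathbb P(\Omega_{h^*})=\sup_{h\in\mathcal U_{K,L}}\mathbb P(\Omega_h).$$

*Proof.* Choose $h_k\in\mathcal U_{K,L}$ with $\mathbb P(\Omega_{h_k})$ tending to the supremum $s$. Subtracting the minimum value $h_k(0)$ keeps $h_k$ in the class and does not change $\Omega_{h_k}$, so we may assume $0\le h_k(z)\le K\|z\|$. By diagonal extraction, pass to a subsequence that converges at every point of $\mathbb Q^d$. Since all its terms are $K$-Lipschitz, it converges at every point of $\mathbb R^d$, to a function $h^*$. Nonnegativity, symmetry and the two rate inequalities pass to the limit, and $L>0$ gives strict increase. Hence $h^*\in\mathcal U_{K,L}$.

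If $\psi\notin\Omega_{h^*}$, then $S_{h^*}(\tau)<S_{h^*}(\tau^*)$ for some $\tau$. Both sides are finite sums of values of $h^*$, so $S_{h_k}(\tau)<S_{h_k}(\tau^*)$ for all large $k$. Thus $\mathbf 1_{\Omega_{h^*}^c}\le\liminf_k\mathbf 1_{\Omega_{h_k}^c}$, and Fatou's lemma gives

$$\mathbb P(\Omega_{h^*}^c)\le\liminf_k\mathbb P(\Omega_{h_k}^c)=1-s. \qquad\square$$

The rest of this section compares the hypotheses with those of [7].

**Remark 1** (Other readings of the class). The proof is unchanged if $h$ is required to be radial, or to increase at rate $L$ in each $|z_k|$.

For bounded $\psi$, as in [7], one may even replace rays by an arbitrary set of pairs $a\ne b$ on which $h(b)-h(a)\ge L\|b-a\|$ is required, provided that the resulting class contains some function $g$. The same argument produces a limit $h^*$ of the functions $h_k-h_k(0)$, with every required property except perhaps nonnegativity. Then $\max(h^*+M,g)$ belongs to the class. For large $M$ it equals $h^*+M$ at all possible values of the $\psi_{ij}$, so it is a maximizer.

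**Remark 2** (Ties). Definition (2) counts a tie as a success. The comparison with volumes in [7] presupposes that $\psi$ has a density, and in that case Theorem 1 holds for every tie-breaking rule. Indeed, let $\tau(i)\ne\tau^*(i)$ and fix all entries except $\psi_{i\tau(i)}$. A tie between $\tau$ and $\tau^*$ confines this entry to a level set of $h$. Such a set meets each ray at most once, so it is Lebesgue null, and ties have probability zero.

Actual differences satisfy $\psi_{11}+\psi_{22}=\psi_{12}+\psi_{21}$ and therefore have no joint density. Theorem 1 covers them as well, with definition (2).

The statement in [7] also admits $L=0$. That case is false, even for independent, centered and bounded errors, whose laws in the example below differ from one observation to another.

**Proposition 2.** *Let $K>0$, $d=1$, $n=2$ and $\tau^*=\mathsf{Id}$. Let $x_1=0$ and $x_2=2$, and let $y_1,y_2$ be independent and uniform on $\{-5,5\}$ and $[1,3]$ respectively. The supremum of $\mathbb P(\Omega_h)$ over $\mathcal U_{K,0}$ is $1$ and is not attained.*

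*Proof.* Success reads

$$h(y_1)+h(2-y_2)\le h(2-y_1)+h(y_2).$$

For $g(z)=\min(|z|,3)$ this holds strictly almost surely, because $g(y_1)=g(2-y_1)=3$ and $g(2-y_2)<1<g(y_2)$. So the functions $\frac K{1+\eta}(g(z)+\eta|z|)$, which belong to $\mathcal U_{K,0}$, succeed with probability tending to $1$ as $\eta\downarrow0$.

On the other hand, every $h\in\mathcal U_{K,0}$ fails at $(y_1,y_2)=(5,1)$, since $h(5)>h(3)$. By continuity it fails whenever $y_1=5$ and $y_2$ is close enough to $1$, an event of positive probability. □

## 4. A lower bound for Gaussian noise

Let $n\ge2$ and label the observations so that $\tau^*=\mathsf{Id}$. Suppose that $x_i=\mu_i+\epsilon_i$ and $y_i=\mu_i+\epsilon_i'$, where the $\mu_i\in\mathbb R^d$ are distinct and the $2n$ errors are independent $\mathcal N(0,\sigma^2\mathsf{Id})$ vectors with $\sigma>0$.

**Notations.** For $1\le p<\infty$, take $h=\|\cdot\|_p^p$ and $W_{ij}=h(\psi_{ij})$, and put

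$$\delta=\min_{i\ne j}\|\mu_i-\mu_j\|,\quad V=\max_{i,j}\mathsf{Var}(W_{ij}),\quad \Delta=\min_{i\ne j}(\mathbb EW_{ij}-\mathbb EW_{ii}),\quad q=\frac{4V}{\Delta^2}.$$

The lower bound of [7, Proposition 4] for small $\sigma$ is $(1-q)^{n^2}$. It is approached there through hypergeometric functions and the Gaussian correlation inequality [9]. Neither is needed: $q$ is at least of order $\sigma^2$, while the probability of failure is $O(\sigma^4)$. The first fact follows from the Cramér–Rao argument [8].

**Lemma 1.** *We have $\Delta>0$ and $q\ge8\sigma^2/\delta^2$.*

*Proof.* Fix $i\ne j$. Let $a=\mu_i-\mu_j$, $Z=\epsilon_i-\epsilon_j'\sim\mathcal N(0,2\sigma^2\mathsf{Id})$ and $m(t)=\mathbb E\,h(ta+Z)$. The function $m$ is convex and even, with $m(0)=\mathbb EW_{ii}$ and $m(1)=\mathbb EW_{ij}$. The continuous function $h(z+a)+h(z-a)-2h(z)$ is nonnegative, and positive at $z=0$. Taking its expectation at $Z$ gives $m(1)>m(0)$, so $\Delta>0$.

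Now choose $i,j$ with $\|a\|=\delta$. Convexity, differentiation of the Gaussian density and the Cauchy–Schwarz inequality give, in turn,

$$\Delta\le m(1)-m(0)\le m'(1)=\frac{\mathsf{Cov}(W_{ij},\langle a,Z\rangle)}{2\sigma^2}\le\frac{\delta\sqrt V}{\sqrt2\,\sigma}.\qquad\square$$

**Proposition 3.** *If $\sigma\le\delta/(14d^2\sqrt n)$, then for every $1\le p<\infty$ the true matching is the only solution of Problem 1 with probability at least $1-q$. In particular, this probability is at least $(1-q)^{n^2}$ whenever $q\le1$.*

*Proof.* Let $r=\delta/(4\sqrt d)$, and suppose that all $2n$ errors have length less than $r$. Then $\sqrt d\,\|\psi_{ii}\|<\delta/2<\|\psi_{ij}\|$ for $i\ne j$. The ratio $\|z\|_p/\|z\|$ lies between $1$ and $d^{1/p-1/2}$, so it varies by a factor of at most $\sqrt d$. Hence $W_{ii}<W_{ij}$ for $i\neq j$, and $\mathsf{Id}$ is the only solution.

Since $\mathbb E\|\epsilon_1\|^4\le3d^2\sigma^4$, Markov's inequality and Lemma 1 bound the probability that some error has length at least $r$ by

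$$2n\,\frac{3d^2\sigma^4}{r^4}=\frac{1536\,nd^4\sigma^4}{\delta^4}\le\frac{8\sigma^2}{\delta^2}\le q.\qquad\square$$

**Remark 3.** Fix $p$ and $d$. As $\sigma\to0$ we have $V\to0$ and $\Delta\to\min_{i\ne j}\|\mu_i-\mu_j\|_p^p>0$. By continuity and compactness of spheres, $q\to0$ uniformly over positions with prescribed distances $\|\mu_i-\mu_j\|$. So the bound $(1-q)^{n^2}$ holds for all $\sigma\le C$, where $C$ depends only on these distances, $p$ and $d$.

The dependence on $p$ and $d$, left implicit in [7], is necessary, because $(1-q)^{n^2}>1$ when $n$ is even and $q>2$. For $p=2$ one has $\Delta=\delta^2$ and $V\ge\mathsf{Var}(W_{11})=8d\sigma^4$, so $q\to\infty$ with $d$. For $d=1$, let $X=|\psi_{12}|$. For every $R>0$,

$$\Delta\le\mathbb EX^p\le R^p+\big(\mathbb EX^{2p}\;\mathbb P(X>R)\big)^{1/2}.$$

As $X$ is unbounded, this gives $(\mathbb EX^p)^2/\mathbb EX^{2p}\to0$, so $q\to\infty$ with $p$.

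The constants above were chosen for brevity. For $p=2$, Collier and Dalalyan [3] obtain exponential bounds on the probability of failure, together with the optimal order of the separation $\delta$.
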